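# Minimal Filter Order of Exact Observers for Linear MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant with $k$ outputs and $r\ge1$ independent bounded perturbations is considered. The observers under study are time-invariant, possibly discontinuous, and correct a copy of the plant using the output error and $p$ filter states. An observer is called filtering if, locally and after a finite time, its filter states are small and its error is $O(\delta^\alpha)$, where $\delta$ bounds the integral of the measurement noise. Such an observer is shown to exist if and only if the plant is strongly observable and $p\ge r$. The best exponent $\alpha$ is characterized for every $p$: nothing is gained beyond $r+1$ states, while $r$ states can be strictly worse. With fewer than $r$ states, any nominally globally asymptotically stable observer has a noise floor that persists at arbitrarily high frequencies. The sliding mode observer of Ping, Zimenko, Polyakov and Efimov, which uses $k+1$ states, is shown to have such a floor whenever its filter gain is nonsingular.

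## 1 Introduction

Homogeneous sliding mode differentiators recover the state of a perturbed integrator chain exactly and in finite time [2]. Related observers are available for strongly observable linear systems [3]. The best accuracy of exact differentiation under noise of bounded amplitude is studied, for example, in [4].

A filtering differentiator [5], [6] integrates the output error before applying any nonlinearity. Its accuracy then depends on the integral of the noise, so large but fast noise is almost harmless. On a chain of length $\tilde n$, one extra state gives the error $O(\delta^{1/(\tilde n+1)})$ if this integral is bounded by $\delta$. Filtering homogeneous observers for integrator chains are developed in [7], [8].

Ping, Zimenko, Polyakov and Efimov [1] extend this design to multi-input multi-output (MIMO) plants and tune it by a linear matrix inequality (LMI). They use one filter state per output and one scaling variable, and they establish robustness with respect to the noise amplitude. This raises three questions. How many additional states does filtering require? What accuracy can a given number of them deliver? Does the observer of [1] retain the filtering property of [6]?

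To our knowledge, these questions have not been answered. Accuracy bounds such as those in [4] do not involve the observer order, and minimal-order results such as [9] concern linear observers.

*Contributions* (for the class of observers described in Section 2):

- The least number of filter states equals the number $r$ of perturbations, however many outputs there are. The optimal local accuracy exponent is characterized for each order and is already attained with $r+1$ states.
- For the perturbations treated in [1], the exponents are found in closed form and are attained by global homogeneous observers.
- With fewer than $r$ states, a nominally globally asymptotically stable observer can be held at an error proportional to the amplitude of an arbitrarily fast zero-mean noise.
- The same is true of the sliding mode observer of [1] if its filter gain is nonsingular. This covers all of its single-output designs and its numerical example.

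The constructions use the known chain observers of [2], [6], [17]. Regrouping of integrator chains is classical linear theory [10], [11], and the layout used here is McNaughton's wrap-around rule [12]. The main novelty lies in the lower bounds. They combine fast switching, as in the relaxation of differential inclusions [14], with the Borsuk–Ulam theorem and the index of a stable equilibrium [13].

Sections 2 and 3 state the problem and recall the required tools. Section 4 presents the results, and Section 5 applies them to the example of [1]. Proofs are collected in the appendix.

*Notation*: $|\cdot|$ is the Euclidean norm or the induced matrix norm; $\lfloor s\rceil^a=|s|^a\operatorname{sign}(s)$, with $\lfloor0\rceil^0=[-1,1]$; $\|\eta\|_*=\sup_t|\int_0^t\eta(\tau)d\tau|$, where $t$ ranges over the domain of $\eta$.

## 2 Problem Statement

Consider the plant
$$\dot x=Ax+Bu+Eq(t),\qquad y=Cx+\eta(t),\tag{1}$$
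where $x\in\mathbb R^n$, the input $u$ is known, $C\in\mathbb R^{k\times n}$ has rank $k$, and $E\in\mathbb R^{n\times r}$ has rank $r\ge1$. The perturbation $q$ is measurable and always satisfies $|q|\le\bar q$ for a given $\bar q>0$. The noise $\eta$ is measurable and locally bounded.

An *observer with $p$ filter states* is a system
$$\begin{pmatrix}\dot z-Az-Bu\\ \dot w\end{pmatrix}\in F(w,v),\qquad v=Cz-y,\quad w\in\mathbb R^p,\tag{2}$$
where $F$ is upper semicontinuous with nonempty compact convex values. This includes the Filippov regularization of any locally bounded measurable correction, and in particular the filtering observer of [1], with $p=k+1$. Homogeneity is not assumed. For $e=z-x$ and $\varepsilon=(e,w)$ we have
$$\dot\varepsilon\in(Ae-Eq,\,0)+F(w,Ce-\eta).\tag{3}$$

**Definition 1.** The observer is *filtering with exponent $\alpha>0$* if there are $T,c,\varrho>0$ and $\chi\in\mathcal K$ with the following property. Whenever $|\varepsilon(0)|\le\varrho$, $|\eta|\le\varrho$ and $\delta:=\|\eta\|_*\le\varrho$, every solution of (3) extends to $[0,\infty)$ and satisfies
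$$|e(t)|\le c\delta^\alpha,\qquad |w(t)|\le\chi(\delta),\qquad t\ge T.\tag{4}$$

For $\eta=0$ this is local finite-time exactness. The next notion describes a failure of filtering that is visible in $e$ alone.

**Definition 2.** The observer *has a noise floor* if there is $c>0$ with the following property. For each small $a>0$ and all sufficiently small $h>0$, there are a constant $q$, a zero-mean $h$-periodic noise with $|\eta|\le a$, and an $h$-periodic solution of (3) with
$$|e(t)|\ge ca\quad\text{for all }t.$$
These solutions are required to tend to zero uniformly as $a\to0$.

Here $\|\eta\|_*\le ah$, so an observer with a noise floor is not filtering with any exponent. Our goal is to find the largest exponent for each $p$.

## 3 Integrator chains and homogeneity

### 3.1 Canonical form

The triple $(A,C,E)$ is *strongly observable* [15] if
$$\operatorname{rank}\begin{pmatrix}sI-A&E\\ C&0\end{pmatrix}=n+r\quad\text{for all }s\in\mathbb C.\tag{5}$$
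In this case $k\ge r$. By Morse's theorem [16], there are matrices $L_0,\Phi$ and bases of the state, input and output spaces in which $(A+L_0C+E\Phi,C,E)$ consists of $k$ chains
$$y_i=x_{i,1},\qquad \dot x_{i,j}=x_{i,j+1}\ \ (j<\ell_i),\qquad \dot x_{i,\ell_i}=\begin{cases}q_i,&i\le r,\\0,&i>r.\end{cases}\tag{6}$$
The first $r$ chains are called *perturbed*. Put $m(A,C,E)=\max_{i\le r}\ell_i$, the largest order of a zero at infinity.

Equivalently, $m(A,C,E)$ is the largest $j$ for which $\dot e=Ae-Eq$ has a smooth solution with
$$e(0)=0,\qquad q(0)\ne0,\qquad Ce(t)=O(t^j)\ \text{ as }t\to0.\tag{7}$$
Indeed, this is evident for (6). Feedback does not change $q(0)$, and output injection changes $e$ only by $O(t^{j+1})$.

An unperturbed chain $i$ can be *joined* with another chain $i'$ by injecting $y_{i'}$ into the last equation of chain $i$ and dropping $y_{i'}$ from the outputs. The result is one chain of length $\ell_i+\ell_{i'}$. Repeated joining leaves only $r$ chains, all perturbed. Hence the number
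$$m_\flat=\min\, m(A+LC,KC,E)\tag{8}$$
is well defined, where the minimum is over all $L\in\mathbb R^{n\times k}$ and $K\in\mathbb R^{r\times k}$ that give a strongly observable triple.

### 3.2 Homogeneous observers for one chain

Consider the inclusion $\dot\zeta\in G(\zeta)$ given by
$$\dot\zeta_j\in\zeta_{j+1}-\lambda_j\lfloor\zeta_0\rceil^{1-(j+1)/\vartheta},\quad j=0,\dots,\ell,\qquad \zeta_{\ell+1}:=[-Q,Q].\tag{9}$$
Gains $\lambda_j$ that make it globally finite-time stable exist in two cases:

- $\vartheta=\ell+1$ and any $Q>0$ [2];
- $Q=0$ and any sufficiently large $\vartheta$ [17].

In both cases (9) is homogeneous of degree $-1$, with $\zeta_j$ of weight $\vartheta-j$. It therefore has a continuous positive definite Lyapunov function $V$, homogeneous of degree 1 and smooth outside the origin, with $\langle\nabla V(\zeta),g\rangle\le-2\kappa<0$ for $\zeta\neq0$ and $g\in G(\zeta)$ [18].

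By upper semicontinuity on the compact set $\{V=1\}$ and by homogeneity, there is $b>0$ such that $\langle\nabla V(\zeta),g\rangle\le-\kappa$ whenever $\zeta\ne0$, $g\in G(\zeta+\Delta)$ and $V(\Delta)\le bV(\zeta)$. Consequently, solutions of $\dot\zeta\in G(\zeta+\Delta(t))$ satisfy
$$V(\zeta(t))\le\max\{V(\zeta(0))-\kappa t,\ b^{-1}\sup V(\Delta)\}.\tag{10}$$
If $\sup|\Delta|=O(\delta)$ with $\delta\le1$, then $\sup V(\Delta)=O(\delta^{1/\vartheta})$. Hence $|\zeta(t)|=O(\delta^{1-\ell/\vartheta})$ for $t\ge V(\zeta(0))/\kappa$.

## 4 Filtering observers of minimal order

### 4.1 Basic idea of the lower bounds

A filter with $p<k$ states cannot react to all directions of the output error. The Borsuk–Ulam theorem supplies $k-p$ independent pairs $\pm v_i$ for which the filter can stay at rest and the corrections applied to $z$ are opposite. A noise can switch the output error rapidly among these values. The observer then acts, on average, as a linear one.

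**Lemma 1.** *Let (2) be filtering with exponent $\alpha$ and constants $T,c$. Then there are $\varrho'>0$, $L\in\mathbb R^{n\times k}$ and a matrix $K\in\mathbb R^{\min(p,k)\times k}$ of full row rank such that every solution of*
$$\dot e=(A+LC)e-Eq,\qquad t\in[0,T],\tag{11}$$
*with $\max|e|\le\varrho'$ satisfies $|e(T)|\le c\|KCe\|_*^\alpha$.*

Lower bounds for nonlinear observers are thus reduced to properties of a linear plant with at most $p$ outputs.

### 4.2 Main results

**Theorem 1.** *A filtering observer (2) with $p$ filter states exists if and only if $(A,C,E)$ is strongly observable and $p\ge r$. In this case the largest attainable exponent is*
$$\alpha^*(p)=\begin{cases}\dfrac1{m_\flat+1},&p=r,\\[2mm] \dfrac1{m(A,C,E)+1},&p\ge r+1.\end{cases}$$

Now let $(A,C)$ be observable with observability indices $\tilde n=n_1\ge\dots\ge n_k$, and put $n_{k+1}=0$. The perturbations rejected in [1, Corollary 2] are exactly those with
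$$CA^jE=0,\qquad j=0,\dots,\tilde n-2\tag{12}$$
(see Section 4.3). This condition is invariant under output injection.

**Theorem 2.** *If $(A,C)$ is observable and (12) holds, then $(A,C,E)$ is strongly observable,*
$$m(A,C,E)=\tilde n,\qquad m_\flat=\max\{\tilde n+n_{r+1},\ \lceil n/r\rceil\}.$$
*For every $p\ge r$ and $\bar q>0$, the exponent $\alpha^*(p)$ is attained by an observer whose noise-free error inclusion is homogeneous and globally finite-time stable. This observer satisfies (4) for any initial state, with $T$ depending on that state, and for noise of any amplitude with $\delta\le1$.*

For the plants of [1], therefore, $\min(k,r+1)$ is the least order that gives the best accuracy. If $k>r$, removing one more state strictly lowers the exponent, and removing two makes filtering impossible.

### 4.3 Noise floors

Definition 1 asks the filter states to remain small. The necessity of $r$ states does not depend on this requirement.

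**Theorem 3.** *Let $p<r$, and let the origin of (3) be globally uniformly asymptotically stable for $q=0$, $\eta=0$. Then the observer has a noise floor.*

Having enough states does not exclude a floor. The sliding mode observer of [1] is
$$\begin{aligned}
\dot z&=Az+Bu+L_0v+\sigma^{\nu-1}\mathbf d(\ln\sigma)L\psi,\\
\dot\psi&=v+\sigma^\nu\tilde L\psi,\\
\dot\xi&=|\psi^\top(v+\sigma^\nu\tilde L\psi)|-\gamma\lfloor\xi-|\psi|^2/2\rceil^{1+\nu/2},
\end{aligned}\tag{13}$$
where $\sigma^2=\max\{\xi,|\psi|^2/2\}$, $\gamma>0$ and $\nu=-1/(\tilde n+1)$. The matrix $A_0=A+L_0C$ and the dilation $\mathbf d(s)=\exp(sG_{\mathbf d})$, with $G_{\mathbf d}$ anti-Hurwitz, satisfy
$$A_0\mathbf d(s)=\exp(\nu s)\,\mathbf d(s)A_0,\qquad C\mathbf d(s)=\exp((1+\nu)s)\,C.\tag{14}$$
The LMI of [1] implies that $M=\begin{pmatrix}\tilde L&C\\L&A_0\end{pmatrix}$ is Hurwitz.

By (14), $(\tilde n+1)CA_0^jG_{\mathbf d}=(\tilde n-j)CA_0^j$. In particular $CA_0^{\tilde n}=0$. Together with observability, this identity also shows that (12) is equivalent to the condition $(\tilde n+1)G_{\mathbf d}E=E$ of [1].

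**Theorem 4.** *Let $(A,C)$ be observable, let (12) hold, let $M$ be Hurwitz and let $\det\tilde L\ne0$. Then the observer (13) has a noise floor for every $\gamma>0$ and $\bar q>0$. Moreover, the periodic solutions of Definition 2 exist for every $a>0$ with one fixed constant $q$. Hence a noise with arbitrarily small integral can sustain an arbitrarily large estimation error.*

For $k=1$ the condition on $\tilde L$ is automatic, since $\tilde L=\operatorname{tr}M<0$. The cause of the floor is the absolute value in the equation for $\xi$. It rectifies the noise and keeps the gains too low to reject $q$. Theorem 4 is consistent with the results of [1], whose robustness estimate involves only the noise amplitude.

## 5 Numerical example

The rotary pendulum of [1] has $n=4$, $k=2$, $n_1=n_2=2$ and $E=B$, so $r=1$. By Theorems 1 and 2, the best accuracy is $O(\delta^{1/5})$ with one filter state and $O(\delta^{1/3})$ with two or more.

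The design in [1] uses three states. Its data give
$$\gamma=2.75,\quad \tilde L\approx-13.92I,\quad CL\approx-90.01I,\quad CA_0L\approx-133.9I,\quad |CA_0B|\approx71.2.$$
Take $q=0.1$ and $a=10^{-3}$, the magnitudes used in its simulations. The formulas of Section 7.5 yield $|\psi_*|\approx0.053$ and a mean error $\bar e$ with
$$|C\bar e|\approx0.014\,a,\qquad |CA_0\bar e|\approx0.67\sqrt a.$$
A suitable zero-mean noise of arbitrarily high frequency thus sustains a velocity error of about $0.02$. For the observers of Theorem 2, the error caused by the same noise tends to zero with its period.

## 6 Conclusions

For observers of the form (2), the filter order needed to reject noise with a small integral is set by the number of perturbations. Exactly $r$ states make filtering possible, and $r+1$ give the best exponent. The constructions are local for general strongly observable plants, and global and homogeneous under (12). Their gains come from [2], [17]. Whether the same orders admit an LMI tuning like that of [1] is not settled here.

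## 7 Appendix

We use Cellina's approximation theorem [14]. If $H$ is upper semicontinuous on a compact set and has nonempty compact convex values, then there are continuous functions $h_j$ whose graphs lie within $1/j$ of the graph of $H$. In particular, if $v_j\to v$, the sequence $h_j(v_j)$ is bounded and its limit points belong to $H(v)$.

### 7.1 The proof of Lemma 1

**1) The set $H(v)=F(0,v)\cap(-F(0,-v))$ is nonempty for $|v|\le\varrho$.** Take $q=0$, $\varepsilon(0)=0$ and a symmetric square-wave noise with values $\pm v$ and period $1/j$. By (4), the corresponding solutions $\varepsilon_j$ tend to zero uniformly on $[T,T+1]$.

Each value of the noise occupies half of this interval. By upper semicontinuity and convexity, the distance from $\varepsilon_j(T+1)-\varepsilon_j(T)$ to the compact set $\frac12(F(0,v)+F(0,-v))$ tends to zero. This set therefore contains $0$, as claimed. In particular $0\in F(0,0)$.

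The map $H$ is upper semicontinuous, has compact convex values and satisfies $H(-v)=-H(v)$.

**2) Hidden directions.** Call $v$ *hidden* if $|v|=\varrho/2$ and $(f,0)\in H(v)$ for some $f\in\mathbb R^n$. We claim that every subspace $U\subset\mathbb R^k$ of dimension $p+1$ contains a hidden vector.

Let $h_j$ approximate $H$ on the sphere of radius $\varrho/2$ in $U$. By the Borsuk–Ulam theorem, the last $p$ components of $h_j(v_j)-h_j(-v_j)$ vanish at some point $v_j$ of this sphere. Along a subsequence, $v_j\to v$, and both $h_j(v_j)$ and $-h_j(-v_j)$ converge to points of $H(v)$. The midpoint of these limits lies in $H(v)$ and has the form $(f,0)$. This proves the claim.

The orthogonal complement of the span of the hidden vectors thus has dimension at most $p$. Choose $k-\min(p,k)$ independent hidden vectors $v_i$, with corresponding $f_i$, and let $W$ be their span. Let $K$ have orthonormal rows and kernel $W$. Define $L$ by $Lv_i=f_i$ and $L=0$ on $W^\perp$. Then
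$$(Lv,0)\in F(0,v)\quad\text{for all }v\in\mathcal V:=\{0\}\cup\{\pm v_i\}_i.\tag{15}$$

**3) Fast switching.** Let $e$ solve (11), and write $Ce=\bar v+K^\top KCe$ with $\bar v(t)\in W$. If $\varrho'$ is small, then $\bar v(t)$ lies in the convex hull of $\mathcal V$.

Divide $[0,T]$ into $j$ equal intervals. Choose a piecewise constant $v^j$ with values in $\mathcal V$ that has the same integral as $\bar v$ over each interval. Then $\|v^j-\bar v\|_*\to0$. Define
$$\dot e^j=Ae^j+Lv^j-Eq,\qquad e^j(0)=e(0),\qquad \eta^j=Ce^j-v^j.$$
Since $LCe=L\bar v$, variation of constants and integration by parts give $e^j\to e$ uniformly. Hence $\|\eta^j\|_*\to\|KCe\|_*$.

By (15), the pair $(e^j,0)$ solves (3) with the noise $\eta^j$. Extend $\eta^j$ and $q$ by zero beyond $T$. For small $\varrho'$ and large $j$, the hypotheses of Definition 1 hold, so $|e^j(T)|\le c\|\eta^j\|_*^\alpha$. It remains to let $j\to\infty$. ∎

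### 7.2 The proof of Theorem 1

*Necessity.* Take $K,L$ from Lemma 1. Suppose that $(A+LC,KC,E)$ violates (5) at some $s$, with kernel vector $(e_0,q_0)\neq0$. Since $E$ is injective, $e_0\ne0$. The real part of a suitable small complex multiple of $\exp(st)(e_0,q_0)$ solves (11) with $KCe\equiv0$ and $e(T)\ne0$. This contradicts Lemma 1.

The triple is therefore strongly observable. It follows that $p\ge r$ and that $(A,C,E)$ is strongly observable.

Let $m'=m(A+LC,KC,E)$. Take a solution satisfying (7) for this triple with $j=m'$, scaled so that $|q(0)|<\bar q$. Start it at time $T-\tau$, with $e=0$ and $q=0$ before that time. As $\tau\to0$,
$$e(T)=-\tau Eq(T-\tau)+O(\tau^2),\qquad \|KCe\|_*=O(\tau^{m'+1}),$$
where $q(T-\tau)$ is a fixed nonzero vector. Lemma 1 gives $\alpha\le1/(m'+1)$. By (7), $m'\ge m(A+LC,C,E)=m(A,C,E)$. If $p=r$, then also $m'\ge m_\flat$ by (8).

*Sufficiency.* For $p=r$, bring a minimizer of (8) to the form (6). For $p>r$, bring $(A,C,E)$ to the form (6) and join all unperturbed chains, if there are any, into one.

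In either case we obtain $K,L,\Phi$ such that $(A+LC+E\Phi,KC,E)$ consists of at most $p$ chains. The longest perturbed chain has length $m_\flat$ or $m(A,C,E)$, respectively. In the chain coordinates, define
$$\begin{aligned}
\dot z&=Az+Bu+Lv+N(w),\qquad N_{i,j}(w)=-\lambda_{i,j}\lfloor w_i\rceil^{1-(j+1)/\vartheta_i},\\
\dot w_i&=(Kv)_i-\lambda_{i,0}\lfloor w_i\rceil^{1-1/\vartheta_i}.
\end{aligned}\tag{16}$$
Any unused filter state obeys $\dot w_i=-\lfloor w_i\rceil^{1/2}$. The error satisfies
$$\dot e=(A+LC+E\Phi)e+N(w)-E(q+\Phi e)-L\eta.$$

Let $Q$ bound the components of $q+\Phi e$, in the new input basis, for $|e|\le1$. For a perturbed chain take $\vartheta_i=\ell_i+1$. For the unperturbed chain take a sufficiently large $\vartheta_i\ge2\ell_i$. Choose the gains as in Section 3.2.

While $|e|\le1$, the block $\zeta=(w_i,e_{i,1},\dots,e_{i,\ell_i})$ satisfies $\dot\zeta\in G_i(\zeta)-R_i\eta$, where $G_i$ has the form (9) and $R_i$ is a constant matrix. Following [6], put
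$$\Delta(t)=-R_i\int_0^t\eta(\tau)d\tau,\qquad \tilde\zeta=\zeta-\Delta.$$
Then $\dot{\tilde\zeta}\in G_i(\tilde\zeta+\Delta)$ and $|\Delta|\le|R_i|\delta$.

For small $\varrho$, estimate (10) keeps $\varepsilon$ bounded and $|e|<1$ for all time. After a fixed time it gives $|\zeta|=O(\delta^{1-\ell_i/\vartheta_i})$. This exponent is $1/(\ell_i+1)$ for a perturbed chain and at least $1/2$ for the unperturbed one. Hence (4) holds with $\alpha=\alpha^*(p)$. ∎

### 7.3 The proof of Theorem 2

**1) Canonical form.** Bring $(A,C)$ to the dual Brunovsky form $(A_0,C)$, with $A_0=A+L_0C$ and chains of lengths $n_1,\dots,n_k$. By (12), the columns of $E$ are supported on the last coordinates of the chains of length $\tilde n$.

An invertible linear mixing of these chains gives (6) with $\Phi=0$ and $\ell_i=n_i$, where $n_1=\dots=n_r=\tilde n$. So the triple is strongly observable and $m(A,C,E)=\tilde n$. If $k=r$, the formula for $m_\flat$ is immediate. Assume $k>r$.

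**2) Lower bound on $m_\flat$.** Take any $K,L$ admissible in (8). The Morse form of the resulting triple has a matrix $\hat A=A_0+\hat LC+E\hat\Phi$ and consists of $r$ perturbed chains, which we call new. If $m'$ is their largest length, then $n\le rm'$.

Let $e_0$ be the last basis vector of the original chain $r+1$. Induction using (12) gives, for $i\le n_{r+1}-2$,
$$\hat A^ie_0-A_0^ie_0\in\sum_{j<i}\operatorname{im}A_0^jE,\qquad C\hat A^ie_0=0.$$
So the coordinates of $e_0$ vanish at positions $1,\dots,n_{r+1}-1$ of each new chain.

The same induction shows that the columns of $E,\hat AE,\dots,\hat A^{\tilde n-1}E$ lie in the span of the original perturbed chains, which does not contain $e_0$. These columns span the last $\tilde n$ positions of all new chains. Therefore $e_0$ has a nonzero new coordinate at a position $j$ with $n_{r+1}\le j\le m'-\tilde n$. This proves $m'\ge\tilde n+n_{r+1}$.

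**3) Upper bound on $m_\flat$.** Put $D=\max\{n_{r+1},\lceil n/r\rceil-\tilde n\}$. List the $n-r\tilde n$ coordinates $x_{J,l}$ of the unperturbed chains, chain after chain. Cut the list into at most $r$ consecutive segments of lengths $D_i$, where $D_1\le D$ and $D_i=D$ for $i>1$.

Each chain meets at most two segments. Call its part in the first of them its *head*, and the remainder its *tail*. Segment $i$ begins with a tail of length $\beta_i\ge0$, belonging to a chain $J_i$, and continues with heads. Here $\beta_1=0$. For a head $J$ in this segment, let $t_J$ be the total length of the heads that precede it there.

Regard the $x_{J,l}$ as linear functionals, equal to zero for $l\notin[1,n_J]$, and set
$$\phi_{i,j}=\sum_{J:\ \text{head in segment }i}x_{J,\,j-t_J}\;+\;x_{J_i,\,j-D+n_{J_i}},\qquad 1\le j\le D_i.$$
The last term is omitted if $\beta_i=0$. These functionals span all the listed coordinates:

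- For $j\le D_i-\beta_i$, the functional $\phi_{i,j}$ is the $j$-th head coordinate of segment $i$, plus possibly a head coordinate of segment $i-1$. Forward induction on $i$ yields all head coordinates.
- For $j>D_i-\beta_i$, the functionals $\phi_{i,j}$ are the successive tail coordinates of segment $i$, each plus possibly a tail coordinate of segment $i+1$. Backward induction yields all tail coordinates.

There are $n-r\tilde n$ functionals, so they form a basis.

Each $\phi_{i,1}$, and each difference $\phi_{i,j+1}-\phi_{i,j}A_0$, is a combination of the outputs $x_{J,1}$. An output injection can therefore be defined on this basis so that $\dot\phi_{i,j}=\phi_{i,j+1}$ for $j<D_i$. The unperturbed subsystem is then observable from the outputs $\phi_{i,1}$, with index at most $D$.

Its dual Brunovsky form has at most $r$ chains, each of length at most $D$. Join each of them with a different perturbed chain. This gives $r$ perturbed chains of lengths at most $\tilde n+D$, as required.

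**4) Global properties.** All the forms used in steps 1 and 3 have $\Phi=0$. The analysis of (16) then needs neither the restriction $|e|\le1$ nor a bound on $|\eta|$. For $\eta=0$ every block is homogeneous of degree $-1$ and globally finite-time stable. ∎

### 7.4 The proof of Theorem 3

We first record an elementary fact. Let $g$ be bounded and $h$-periodic with zero mean, and let $h|A|\le1/2$. Then
$$\dot{\tilde e}=A\tilde e+g\ \text{ has a zero-mean $h$-periodic solution with }\ |\tilde e|\le2h\sup|g|.\tag{17}$$
Indeed, the operator taking a zero-mean $h$-periodic function to its zero-mean primitive has norm at most $h$, so the contraction principle applies.

**1) Two equilibria with the same filter state.** Let $G(\varepsilon)=(Ae,0)+F(w,Ce)$. By [19], there is a smooth, proper, positive definite $V$ with $\langle\nabla V(\varepsilon),g\rangle<0$ for all $\varepsilon\ne0$ and $g\in G(\varepsilon)$. Put $\Omega=\{V<1\}$. The only critical point of $V$ is its minimum, so $\deg(\nabla V,\Omega,0)=1$ [13].

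Fix a small $b>0$, and let $g_j$ approximate $G$ on a compact neighbourhood of $\bar\Omega$. For $\omega\in S^{n-1}$, put
$$g_j^\pm(\varepsilon,\omega)=g_j(e\pm b\omega,w).$$
By compactness, $\langle\nabla V(\varepsilon),g_j^\pm\rangle<0$ on $\partial\Omega\times S^{n-1}$ for small $b$ and large $j$.

Since $n+p-r\le n-1$, there is a linear map $\Pi:\mathbb R^{n+p}\to\mathbb R^{n-1}$ with kernel exactly $\operatorname{im}E\times\{0\}$. Consider
$$\Psi=\big(g_j^++g_j^-,\ \Pi(g_j^+-g_j^-)\big),\qquad \Psi_0=\big(-\nabla V(\varepsilon),\ (\omega_1,\dots,\omega_{n-1})\big).$$
In both maps the first component is even in $\omega$ and the second is odd. They are thus sections of one vector bundle over $\bar\Omega\times\mathbb{RP}^{n-1}$, whose rank equals the dimension of the base.

The linear homotopy between them has no zero on $\partial\Omega\times\mathbb{RP}^{n-1}$, so their zero counts modulo 2 agree. The count for $\Psi_0$ is odd: its first component has degree $\pm1$, and its second has a single, nondegenerate zero in $\mathbb{RP}^{n-1}$. Hence $\Psi$ has a zero.

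Letting $j\to\infty$ along a subsequence, we obtain $(e_0,w_0)\in\bar\Omega$, a unit vector $\omega$ and $q_0\in\mathbb R^r$ such that
$$(\pm Eq_0,0)\in G(e_0\pm b\omega,w_0).\tag{18}$$
Local boundedness of $G$ gives $|q_0|\le Q$ for some $Q>0$ independent of $b$. As $b\to0$, every limit point $\varepsilon_*$ of $(e_0,w_0)$ satisfies $0\in G(\varepsilon_*)$ by convexity. So $(e_0,w_0)\to0$.

**2) Switching between them.** Choose $\theta$ with $|\theta|=\min\{1/2,\bar q/Q\}$ and with a sign such that $\bar e=e_0+\theta b\omega$ satisfies $|\bar e|\ge|\theta|b$. Let $\pi(t)\in\{-1,1\}$ be $h$-periodic with mean $\theta$. Take $\tilde e$ from (17) with $g=(\pi-\theta)(Eq_0-bA\omega)$, and set
$$q=\theta q_0,\qquad e=\bar e+\tilde e,\qquad w=w_0,\qquad \eta=C\tilde e-(\pi-\theta)bC\omega.$$
Then $Ce-\eta=C(e_0+\pi b\omega)$ and
$$\dot e=Ae-Eq+\big[\pi Eq_0-A(e_0+\pi b\omega)\big].$$
By (18), this is a solution of (3).

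The noise has zero mean. For small $h$ we have $|\eta|\le a:=2|C|b$ and $|e|\ge|\theta|b/2$. Thus Definition 2 holds with $c=|\theta|/(4|C|)$. ∎

### 7.5 The proof of Theorem 4

**1) The mean values.** Fix a constant $q\ne0$. Since $M$ is invertible, there are unique $\psi_*,e_*$ with
$$\tilde L\psi_*+Ce_*=0,\qquad L\psi_*+A_0e_*=Eq.\tag{19}$$
If $\psi_*=0$, then $CA_0^{\tilde n-1}Eq=CA_0^{\tilde n}e_*=0$. Together with (12) and observability, this gives $Eq=0$, a contradiction. Hence $\psi_*\ne0$ and $Ce_*=-\tilde L\psi_*\ne0$. Scale $q$ so that $|q|\le\bar q$ and $|\psi_*|\le1$.

Given $a>0$, define a constant $\sigma$ and a vector $\bar e$ by
$$\sigma^{1+\nu}=a|\psi_*|/\gamma,\qquad \bar e=\mathbf d(\ln\sigma)e_*.$$
By (14),
$$|C\bar e|=\gamma^{-1}|\psi_*|\,|\tilde L\psi_*|\,a.\tag{20}$$

**2) An oscillation that keeps $\xi$ constant.** For $\lambda$ near 1, put
$$\Lambda(\lambda)=\frac{\gamma\sigma^\nu\,(1-\lambda^2|\psi_*|^2/2)^{1+\nu/2}}{\lambda|\psi_*|^2}>0.$$
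Let $\lambda(t)$ move back and forth between $\lambda_-<1$ and $\lambda_+>1$ with speed $|\dot\lambda|=\Lambda(\lambda)$. Choose the endpoints so that $\int_{\lambda_-}^{\lambda_+}(\lambda-1)\Lambda(\lambda)^{-1}d\lambda=0$. Then $\lambda(t)$ has mean 1, and its period $h$ takes all small values as $\lambda_\pm\to1$.

Set
$$\xi=\sigma^2,\qquad \psi=\sigma\lambda(t)\psi_*,\qquad v=\dot\psi-\sigma^\nu\tilde L\psi.$$
Then $\xi>|\psi|^2/2$, and $|\psi^\top\dot\psi|=\gamma(\xi-|\psi|^2/2)^{1+\nu/2}$ almost everywhere. So the last two equations of (13) hold. By (14) and (19), the mean of $v$ is $C\bar e$.

**3) The error and the noise.** The first equation of (13) is equivalent to
$$\dot e=Ae+L_0v+\lambda\sigma^\nu\mathbf d(\ln\sigma)L\psi_*-Eq.$$
At $e=\bar e$, the mean of its right-hand side is
$$\sigma^\nu\mathbf d(\ln\sigma)(A_0e_*+L\psi_*)-Eq=0,$$
where we used (14), (19) and $\mathbf d(s)E=\exp(-\nu s)E$. By (17), this equation has an $h$-periodic solution $e=\bar e+\tilde e$, where $\tilde e=O(h)$ has zero mean.

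Finally, put $\eta=Ce-v$, so that $v$ is the actual output error. This noise is $h$-periodic with zero mean, and
$$|\eta|\le\sigma|\psi_*|\Lambda(1)+O(h)=a(1-|\psi_*|^2/2)^{1+\nu/2}+O(h).$$
For small $h$ we therefore have $|\eta|\le a$. By (20), we also have $|e|\ge ca$ with $c=|\psi_*||\tilde L\psi_*|/(2\gamma|C|)$, which does not depend on $a$.

The solutions tend to zero as $a\to0$, because $\sigma\to0$. Taking $a$ large and then $h$ small proves the last assertion. ∎
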